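# EQUILIBRIUM PROGRAMMING: FORECAST METHODS FOR MINTY PROBLEMS WITHOUT LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

An equilibrium problem in $\mathbb R^d$ with smooth convex constraints is studied when one point satisfies the Minty inequality on the admissible set. Monotonicity and Lagrange multipliers are not assumed. A forecast method is constructed whose limit points are equilibria; it approaches the solution set if the admissible set is bounded. If, outside the admissible set, the Minty inequality fails by at most a power of the constraint violation, the whole sequence converges. If also the gradient operator is locally Hölder, residual $\varepsilon$ is reached in $O(d\log(1/\varepsilon))$ evaluations of this operator. For deterministic methods this order is optimal as $\varepsilon\to0$.

## 1. INTRODUCTION

Equilibrium problems with functional constraints are usually solved by passing to the Lagrange function. This removes the projection onto the admissible set, but requires that multipliers exist and that the problem behave well at inadmissible points.

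Both requirements appear in Antipin's theorem [1, Theorem 1] on the forecast-type gradient method, a Lagrangian form of the extragradient method [2]. The theorem assumes Lipschitz data, a bounded multiplier sequence, and antisymmetry on a set wider than the admissible one. Its proof uses a saddle point of the Lagrange function, its step depends on the constants, and it gives no rate.

Later work relaxes these assumptions separately.

- For monotone problems with multipliers, gap $\varepsilon$ is attained in $O(1/\varepsilon)$ evaluations [3, 4].
- Monotonicity can be replaced by a Minty condition on the primal-dual system, with rate $o(1/\sqrt k)$ after $k$ steps [5], or by the Minty condition together with Slater's condition [6].
- With exact projections onto the admissible set, the Minty condition gives convergence [7] and, for Lipschitz operators, complexity $O(\varepsilon^{-2})$ [8].
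- The closest quantitative result is [9]. It finds an $\varepsilon$-solution of a Lipschitz Minty problem in time polynomial in $d$ and $\log(1/\varepsilon)$, on a compact set containing a ball.
- Diagonal penalty methods need no multipliers, but they assume convexity or monotonicity and tie their parameters to a growth or summability condition [10, 11].

In this paper, we dispense with monotonicity and multipliers simultaneously. The method of Theorem 1 uses no constants of the problem. Its whole sequence converges under a one-point inequality, (3.4), which follows from the hypotheses of [1]. This inequality also holds for every Minty problem with a locally Hölder operator and semialgebraic convex constraints, however degenerate. Under (3.4) and Hölder continuity, the residual decreases geometrically in the number of operator evaluations. Theorem 2 gives a version with fixed memory that uses only gradient steps; its whole sequence converges if every solution satisfies (3.4) with a known exponent.

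Several tools are borrowed. The correction step is Tseng's [12]. Extragradient steps are used to obtain strict cuts in [9]. Accumulated cuts are used to force convergence in [7, 13], and centers of gravity with Gaussian weights appear in [14]. What we add is a penalty forecast whose tolerance is corrected whenever the cuts become inconsistent, and a weight that narrows at a rate preserving both convergence and geometric speed.

Our bounds count evaluations of the data and concern the residual. Unlike [9], we do not bound the arithmetic work.

## 2. FORMULATION OF THE PROBLEM

We seek a point
$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(w)\le0,\ w\in\Omega\}.\tag{2.1}$$
The following assumptions hold throughout.

- The set $\Omega\subset\mathbb R^d$ is closed and convex.
- The function $\Phi(v,\cdot)$ is convex and differentiable, and $F(v)=\nabla_w\Phi(v,v)$ is continuous on $\Omega$.
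- The components of $g:\mathbb R^d\to\mathbb R^m$ are convex and differentiable. The matrix $\nabla g^\top$, whose columns are their gradients, is Lipschitz on bounded subsets of $\Omega$.

Let $D=\{w\in\Omega\mid g(w)\le0\}$ be the admissible set. By convexity, the solution set $\Omega^*$ consists of the points $v\in D$ such that
$$\langle F(v),w-v\rangle\ge0\qquad\forall w\in D.\tag{2.2}$$
We write $\pi_\Omega$ for the projection, $N_\Omega(u)$ for the normal cone, $g_+$ for the positive part of $g$, and $B(z,r)$ for a closed ball. "Locally" means "on bounded subsets of $\Omega$".

A *penalty triple* $(u,p,\nu)$ consists of $u\in\Omega$, $p=\rho g_+(u)$ with some $\rho>0$, and $\nu\in N_\Omega(u)$. Since $g$ is convex,
$$\langle\nabla g^\top(u)p+\nu,u-w\rangle\ge\langle p,g(u)-g(w)\rangle\ge\rho|g_+(u)|^2\qquad\forall w\in D.\tag{2.3}$$
The *residual* of the triple is $\max\{|G|,|g_+(u)|\}$, where
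$$G=F(u)+\nabla g^\top(u)p+\nu.\tag{2.4}$$

**Property 1.** *Let $D\neq\emptyset$, and let the residuals of penalty triples $(v^k,p^k,\nu^k)$ tend to zero. Then every limit point of $v^k$ belongs to $\Omega^*$. If $D$ is bounded, then $v^k$ is bounded and $\operatorname{dist}(v^k,\Omega^*)\to0$.*

Indeed, (2.3) gives $\langle F(v^k),v^k-w\rangle\le|G^k|\,|v^k-w|$ for $w\in D$, and (2.2) follows in the limit. The closed convex set $\{w\in\Omega\mid|g_+(w)|\le1\}$ has the same recession directions as $D$, so it is bounded whenever $D$ is.

## 3. MINTY POINTS

The proof in [1] rests on two inequalities for a solution $v^*$, namely antisymmetry and the existence of a multiplier $p^*\ge0$:
$$\Phi(w,w)-\Phi(w,v^*)-\Phi(v^*,w)+\Phi(v^*,v^*)\ge0\qquad\forall w\in\Omega,\tag{3.1}$$
$$\Phi(v^*,v^*)\le\Phi(v^*,w)+\langle p^*,g(w)\rangle\qquad\forall w\in\Omega.\tag{3.2}$$
We replace them by weaker conditions.

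**Definition 1.** *A point $v^*\in D$ is a Minty point if*
$$\langle F(w),v^*-w\rangle\le0\qquad\forall w\in D.\tag{3.3}$$
*It is a Hölder–Minty point if for every $r>0$ there are $c\ge1$ and $\theta\in(0,1]$ such that*
$$\langle F(w),v^*-w\rangle\le c|g_+(w)|^\theta\qquad\forall w\in\Omega\cap B(v^*,r).\tag{3.4}$$

Clearly, (3.4) implies (3.3). By convexity,
$$\langle F(w),v^*-w\rangle\le\Phi(w,v^*)-\Phi(w,w).\tag{3.5}$$
Hence (3.3) follows from the inequality $\Phi(w,v^*)\le\Phi(w,w)$ on $D$, which in [1] suffices only for the process that projects onto $D$.

**Property 2.** *Inequalities* (3.1) *and* (3.2) *imply* (3.4) *with $\theta=1$.*

Indeed, they bound the right side of (3.5) by $\langle p^*,g(w)\rangle\le|p^*|\,|g_+(w)|$.

**Property 3.** *Let $F$ be locally Hölder. Every Minty point is a Hölder–Minty point in each of the following cases:*

1. *Slater's condition holds; here $\theta=1$ if $F$ is locally Lipschitz.*
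2. *The set $\Omega$ and the graph of $g$ are subanalytic. This includes a semialgebraic $\Omega$ with polynomial or real analytic $g$.*

*Proof.* Let $w\in\Omega\cap B(v^*,r)$ and $w'=\pi_D(w)$. Then $|w'-v^*|\le r$, and (3.3) at $w'$ yields
$$\langle F(w),v^*-w\rangle\le r|F(w)-F(w')|+|F(w)|\,|w-w'|.$$
It therefore suffices to bound $\operatorname{dist}(w,D)$ by a constant times a power of $|g_+(w)|$.

In case 1, take $w_0\in\Omega$ with all $g_i(w_0)\le-\sigma<0$. Then $(1-\lambda)w+\lambda w_0\in D$ for $\lambda=|g_+(w)|/(\sigma+|g_+(w)|)$, which gives the bound with power one.

In case 2, we use Łojasiewicz's inequality [15, Theorem 6.4]. It states that if $f_1,f_2$ are continuous subanalytic functions on a compact subanalytic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|\le C|f_1|^\kappa$ for some $C,\kappa>0$. Take $f_1=|g_+|$ and $f_2=\operatorname{dist}(\cdot,D)$ on $\Omega\cap B(v^*,r)$. $\square$

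## 4. EXAMPLES

In both examples, $\Phi(v,w)=\langle F(v),w\rangle$. First, let $\Omega=\mathbb R^3$,
$$g(w)=w_3^2,\qquad F(v)=(-v_2+v_1v_3,\ v_1+v_2v_3,\ 1).\tag{4.1}$$
The only solution is $v^*=0$. It has no multiplier, because $\nabla g(0)=0$ and $F(0)\ne0$. The left side of (3.1) equals $w_3(w_1^2+w_2^2)$ and takes negative values arbitrarily close to $v^*$. Thus both (3.1) and (3.2) fail. Nevertheless,
$$\langle F(w),v^*-w\rangle=-w_3(1+w_1^2+w_2^2),$$
so (3.4) holds with $\theta=1/2$.

The second example limits the speed of any deterministic method. The argument is a resisting-oracle construction in the manner of [16].

**Proposition 1.** *Let $\Omega=\mathbb R^d$ and $g\equiv0$. Consider the $2$-Lipschitz operators with $|F|\le1$ that have a Minty point in $B(0,1)$. For all $\varepsilon$ below a threshold depending on $d$, a deterministic method needs at least $d\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ evaluations in the worst case to find $v$ with $|F(v)|\le\varepsilon$.*

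*Proof.* Put $\gamma=2\varepsilon$, $N=\lfloor1/(5\gamma\sqrt d)\rfloor$, and $q=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. For small $\varepsilon$, we have $N\ge dq+2^{q+1}$. For $z\in\{5\gamma,10\gamma,\dots,5N\gamma\}^d\subset B(0,1)$, let
$$F_i(w)=\chi(w_{i-1}-z_{i-1})\,\max\{-\gamma,\min\{w_i-z_i,\gamma\}\}.$$
Here $\chi(t)=1$ for $|t|\le\gamma$, $\chi(t)=0$ for $|t|\ge2\gamma$, and $\chi$ is linear in between. The factor $\chi$ is omitted for $i=1$. This operator belongs to the class, with Minty point $z$. If $|w_i-z_i|>\gamma$ for some $i$, the first such index gives $|F_i(w)|=\gamma>\varepsilon$.

Regard the output as one more query, and split the first $dq$ queries into $d$ consecutive groups of $q$. Each $z_i$ initially has $N$ candidate values. During group $l$, the values $z_1,\dots,z_{l-1}$ are already fixed.

At a query $w$, delete for every $i\ge l$ the candidate for $z_i$ within $2\gamma$ of $w_i$; there is at most one. Of the remaining candidates for $z_l$, keep the larger of the two parts lying on either side of $w_l$. All surviving $z$ then give the same answer $F(w)$, and $|F(w)|>\varepsilon$.

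Group $l$ starts with at least $2^{q+1}$ candidates for $z_l$. A query reduces their number $a$ to at least $(a-1)/2$. So a candidate survives the group, and we fix it as $z_l$. For the resulting $z$, all $dq$ queries fail. $\square$

## 5. FORECAST STEP

Let $v\in\Omega$, $0<\alpha\le1$, $0<\varepsilon\le1/2$, and $0<\delta\le\alpha\varepsilon^2$. A *forecast* from $v$ is a penalty triple $(u,p,\nu)$ such that
$$|\xi|\le\frac\varepsilon8,\qquad\text{where }\ \xi=F(v)+\frac{u-v}\alpha+\nabla g^\top(u)p+\nu,\tag{5.1}$$
$$|g_+(u)|\le\delta.\tag{5.2}$$

**Lemma 1.** *Let $w\in D$ and $A=|v-w|+|F(v)|+1$. Every forecast satisfies $|u-w|\le A$. A forecast can be found from the single value $F(v)$ by finitely many gradient projection steps on $\Omega$.*

*Proof.* Let a penalty triple satisfy (5.1), and put $b=v-\alpha F(v)+\alpha\xi-w$, so that $|b|\le A$. Multiplying (2.3) by $\alpha$, we obtain
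$$\langle b-(u-w),u-w\rangle\ge\alpha\rho|g_+(u)|^2.$$
Hence $|u-w|\le A$ and $|g_+(u)|^2\le A^2/(4\alpha\rho)$.

Try $\rho=\delta^{-i}$ for $i=1,2,\dots$ in turn. Since $\delta\le\min\{\alpha,1/4\}$, condition (5.1) implies (5.2) as soon as $i\ge3+\log_2A$.

It remains to achieve (5.1) for a fixed $\rho$. Consider
$$\psi(y)=\langle F(v),y\rangle+\frac{|y-v|^2}{2\alpha}+\frac\rho2|g_+(y)|^2.$$
Starting from $y=v$ and $t=\alpha$, iterate $y^+=\pi_\Omega(y-t\nabla\psi(y))$. At each step, halve $t$ until
$$\psi(y^+)\le\psi(y)+\langle\nabla\psi(y),y^+-y\rangle+\frac{|y^+-y|^2}{2t}.\tag{5.3}$$
The point $u=y^+$, with $p=\rho g_+(u)$ and $\nu=(y-y^+)/t-\nabla\psi(y)$, forms a penalty triple for which
$$\xi=\nabla\psi(y^+)-\nabla\psi(y)+(y-y^+)/t.\tag{5.4}$$

Let $y^\circ$ minimize $\psi$ on $\Omega$. The projection inequality, (5.3), and strong convexity give
$$0\le\psi(y^+)-\psi(y^\circ)\le\frac{(1-t/\alpha)|y-y^\circ|^2-|y^+-y^\circ|^2}{2t}.$$
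Thus the iterates are bounded. As $\nabla\psi$ is locally Lipschitz, $t$ stays bounded away from zero. Therefore $y\to y^\circ$, and $\xi\to0$ by (5.4). $\square$

We call a forecast *rejected* if
$$|F(u)-F(v)|>\frac{|u-v|}{4\alpha}+\frac\varepsilon8.\tag{5.5}$$
A forecast that is not rejected is *short* if $|u-v|\le\alpha\varepsilon$, and *long* otherwise.

**Lemma 2.** *A short forecast has residual at most $3\varepsilon/2$. For a long forecast, the point $\hat v=v-\alpha G$ satisfies*
$$|\hat v-w|^2\le|v-w|^2-\tfrac34\alpha^2\varepsilon^2+2\alpha\langle F(u),w-u\rangle\qquad\forall w\in D.\tag{5.6}$$

*Proof.* By (2.4) and (5.1), we have $\alpha G-(v-u)=\alpha(F(u)-F(v)+\xi)$. If the forecast is not rejected, then
$$|\alpha G-(v-u)|\le\tfrac14|u-v|+\tfrac14\alpha\varepsilon.$$
For a short forecast this gives $|G|\le3\varepsilon/2$, and (5.2) completes the first claim. For a long forecast the right side is at most $|u-v|/2$. Now use the identity
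$$|\hat v-w|^2=|v-w|^2-2\alpha\langle G,u-w\rangle+|\alpha G-(v-u)|^2-|v-u|^2$$
and the inequality $\langle G,u-w\rangle\ge\langle F(u),u-w\rangle$, which follows from (2.3). $\square$

In particular, a long forecast satisfies
$$|\hat v-w|^2\le|v-w|^2-\tfrac12\alpha^2\varepsilon^2\quad\text{if }w\in D\text{ and }\langle F(u),w-u\rangle\le\tfrac18\alpha\varepsilon^2.\tag{5.7}$$

Let us also estimate the step. Fix a Minty point $v^*$ and, for $s\ge0$, put
$$r(s)=s+1+\max\{|F(w)|\mid w\in\Omega\cap B(v^*,s)\},\qquad\Omega_s=\Omega\cap B(v^*,r(s)).$$
By Lemma 1, if $|v-v^*|\le s$, then $u,v\in\Omega_s$. Since $F$ is bounded and uniformly continuous on $\Omega_s$, there is $L=L(s,\varepsilon)>0$ such that
$$|F(u)-F(v)|\le L|u-v|+\varepsilon/8\qquad\forall u,v\in\Omega_s.$$
Rejection therefore requires $\alpha>1/(4L)$. Suppose that $\alpha$ starts at $1$ and is halved only upon rejection. As long as $|v-v^*|\le s$ and the accuracy parameter is at least $\varepsilon$, we have
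$$\alpha\ge a(s,\varepsilon)=\min\{1,1/(8L)\}.\tag{5.8}$$
If $F$ is Hölder on $\Omega_s$ with constant $H$ and exponent $\kappa$, we can take $L=H^{1/\kappa}(8/\varepsilon)^{(1-\kappa)/\kappa}$. Then $\ln(1/a)=O(\ln(1/\varepsilon))$, and for $\kappa=1$ the bound $a$ does not depend on $\varepsilon$.

## 6. FORECAST-TYPE METHOD OF CENTERS

Fix $x^0\in\Omega$. For a closed convex set $K\subset\mathbb R^d$ with interior points and for $\beta>0$, put
$$Z(K,\beta)=\int_Ke^{-\beta|w-x^0|^2}dw,\qquad x(K,\beta)=\frac1{Z(K,\beta)}\int_Kw\,e^{-\beta|w-x^0|^2}dw.$$
The next lemma collects standard properties of this center.

**Lemma 3.** *Let $x=x(K,\beta)$ and $y=\pi_K(x^0)$. Then $|x-y|^2\le d/(2\beta)$. If a closed half-space $S$ lies at distance $h>0$ from $x$, then*
$$Z(K\cap S,\beta)\le\min\{1-e^{-1},\,e^{-\beta h^2}\}\,Z(K,\beta).\tag{6.1}$$

*Proof.* Let $\mathsf E$ denote expectation under the normalized weight on $K$. For $0<\lambda\le1$, we have $y+\lambda(K-y)\subset K$. Hence
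$$\lambda^d\int_Ke^{-\beta|y+\lambda(w-y)-x^0|^2}dw\le Z(K,\beta),$$
with equality at $\lambda=1$. Differentiating at $\lambda=1$ gives $2\beta\,\mathsf E\langle w-x^0,w-y\rangle\le d$. Since $\langle y-x^0,w-y\rangle\ge0$ on $K$, we obtain $\mathsf E|w-y|^2\le d/(2\beta)$. The first claim follows by Jensen's inequality.

Every half-space containing the mean of a log-concave density has probability at least $1/e$ [17, Lemma 5.12]. This gives the first bound in (6.1).

For any $z$ and any unit vector $b$, the variance of $\langle b,w\rangle$ under the density proportional to $e^{-\beta|w-z|^2}$ on $K$ is at most $1/(2\beta)$ [18, Theorem 5.1]. Exponential tilts of our weight have this form. Thus $\ln\mathsf Ee^{\lambda\langle b,w-x\rangle}$ has second derivative at most $1/(2\beta)$, and so it does not exceed $\lambda^2/(4\beta)$. Markov's inequality with $\lambda=2\beta h$ gives the second bound. $\square$

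The method keeps a *level* $k$, a *phase* number $j$, a step $\alpha$, and two polyhedra $P\subset K$. Initially, $k=j=\alpha=1$ and $P=K=\mathbb R^d$. At each iteration, put
$$\varepsilon=2^{-k},\qquad\delta=(\alpha\varepsilon^2)^j,\qquad x=x(K,kd),\qquad v=\pi_\Omega(x),\tag{6.2}$$
and compute a forecast $(u,p,\nu)$ from $v$. Then do one of the following.

1. If the forecast is rejected, halve $\alpha$.
2. If it is short, output $(v^k,p^k,\nu^k)=(u,p,\nu)$ and increase $k$ by one.
3. If it is long, form the affine function $\ell(w)=|\hat v-w|^2-|x-w|^2$ and make the *cut*
$$P\leftarrow P\cap\{\ell\le-\tfrac12\alpha^2\varepsilon^2\},\qquad K\leftarrow K\cap\{\ell\le-\tfrac14\alpha^2\varepsilon^2\}.\tag{6.3}$$
If now $P\cap B(x^0,j)=\emptyset$, *restart*: increase $j$ by one, and set $\alpha=1$ and $P=K=\mathbb R^d$.

At the start of each iteration, $P$ meets $B(x^0,j)$ and lies in the interior of $K$. Thus $x$ is defined, and Lemma 3 gives
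$$|x-\pi_K(x^0)|^2\le\frac1{2k},\qquad|x-x^0|\le j+1.\tag{6.4}$$

We first bound the number of cuts. This bound does not require that the cuts preserve any solution.

**Lemma 4.** *Consider a cut in phase $j$, at level $k$ and with step $\alpha$, that causes no restart. Put*
$$T=k(j+1)^2+\ln\bigl(48j\,4^k/\alpha^2\bigr).$$
*At most $3dT$ cuts have been made so far in this phase, and at most $4^{k+1}T/(k\alpha^2)$ of them at level $k$.*

*Proof.* Take $w_0\in P\cap B(x^0,j)$ after the cut. For every cut of the phase, $\ell(w_0)\le0$. So $|\hat v-w_0|\le|x-w_0|\le3j$ by (6.4), and $\ell$ has Lipschitz constant $2|x-\hat v|\le12j$. Since $\alpha$ and $\varepsilon$ do not increase within a phase, (6.3) shows that
$$K\supset B(w_0,\gamma),\qquad\gamma=\alpha^24^{-k}/(48j).$$
This ball contains a cube of side $2\gamma/\sqrt d$. Therefore
$$Z(K,kd)\ge(2\gamma/\sqrt d)^de^{-kd(j+1)^2}\ge(\pi/d)^{d/2}e^{-dT}.$$

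On the other hand, $Z(K,kd)$ is at most $(\pi/d)^{d/2}$ at the start of the phase. It decreases when $K$ shrinks or $k$ grows. A point $w$ with $\ell(w)\le-\alpha^2\varepsilon^2/4$ satisfies $|x-w|\ge\alpha\varepsilon/2$. By (6.1), every cut thus lowers $\ln Z$ by at least $-\ln(1-e^{-1})>1/3$. Every cut at level $k$ lowers it by at least $kd\alpha^24^{-k-1}$. The total decrease is at most $dT$. $\square$

**Theorem 1.** *Let the assumptions of Section 2 hold, and let problem* (2.1) *have a Minty point $v^*$. Then the following statements hold for method* (6.2), (6.3) *with any $x^0\in\Omega$.*

(a) *Each triple $(v^k,p^k,\nu^k)$ is produced after finitely many iterations and has residual at most $\frac32\,2^{-k}$. Every limit point of $v^k$ belongs to $\Omega^*$. If $D$ is bounded, then $\operatorname{dist}(v^k,\Omega^*)\to0$.*

(b) *If $v^*$ is a Hölder–Minty point, then $v^k$ converges to a point of $\Omega^*$.*

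(c) *If, in addition to* (b), *$F$ is locally Hölder, then $v^k$ is obtained after at most $Cdk$ evaluations of $F$. If $F$ is locally Lipschitz, at most $C\min\{dk,4^k\}$ evaluations suffice. The constant $C$ depends only on $|x^0-v^*|$, the constants in* (3.4), *and the local bounds and Hölder constants and exponents of $F$. It does not otherwise depend on $d$ or $m$.*

(d) *If, in addition to* (c), *$\Omega$ is compact, the forecasts can be computed so that $g$ and $\nabla g$ are evaluated at most $C'd^2k^2$ times. Here $C'$ also depends on the diameter of $\Omega$ and on the bounds and Lipschitz constants of $g$ and $\nabla g$ on $\Omega$.*

*Proof.* Put $R=|x^0-v^*|$. If $v^*\in P$, then $|\pi_K(x^0)-v^*|\le R$. By (6.4),
$$|v-v^*|\le|x-v^*|\le R+1,\qquad u\in\Omega_{R+1}.\tag{6.5}$$
By (5.7) and (6.5), a cut keeps $v^*$ in $P$ provided that
$$\langle F(u),v^*-u\rangle\le\alpha\varepsilon^2/8.\tag{6.6}$$
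If also $j\ge R$, this cut causes no restart.

(a) Suppose that some level $k$ is never completed, and let $\varepsilon=2^{-k}$.

Assume first that there is a last phase $j$. In this phase, $|v-v^*|\le R+j+1$, so $\alpha$ is bounded below by (5.8). There are then finitely many rejections and, by Lemma 4, finitely many cuts. This is impossible.

Assume now that there are infinitely many restarts, and put $a=a(R+1,\varepsilon)$. By (3.3), continuity, and compactness, there is $\delta_0>0$ such that
$$\langle F(w),v^*-w\rangle\le a\varepsilon^2/8\qquad\text{for }w\in\Omega_{R+1},\ |g_+(w)|\le\delta_0.$$
Take a phase that starts at level $k$ and has $j\ge R$ and $4^{-j}\le\delta_0$. It starts with $v^*\in P$ and $\alpha=1$. While $v^*\in P$, relations (6.5) and (5.8) give $\alpha\ge a$. Also $|g_+(u)|\le\delta\le\delta_0$, so (6.6) holds. By induction, $v^*$ stays in $P$ and this phase never ends, a contradiction.

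Thus every level is completed. The remaining claims follow from Lemma 2 and Property 1.

(b) Let $c,\theta$ be the constants of (3.4) for the radius $r(R+1)$, and put
$$J=\Bigl\lceil\max\Bigl\{R,\ \frac{1+\log_4(8c)}\theta\Bigr\}\Bigr\rceil.$$
Suppose that phase $J$ is reached, and write $\tau=\alpha\varepsilon^2\le1/4$. While $v^*\in P$, we have
$$\langle F(u),v^*-u\rangle\le c\tau^{J\theta}\le c\,4^{1-J\theta}\tau\le\tau/8.$$
So (6.6) holds at every level, and phase $J$ never ends. Hence there is a last phase $j\le J$.

In the last phase the sets $K$ are nested. If $y=\pi_K(x^0)$ and $y'$ is any later such projection, then $y'\in K$, and so
$$|y'-y|^2\le|y'-x^0|^2-|y-x^0|^2.\tag{6.7}$$
The numbers $|y-x^0|^2$ are nondecreasing and at most $j^2$. Therefore the points $y$ form a Cauchy sequence, with some limit $\bar y$. Since $k\to\infty$, (6.4) gives $x\to\bar y$. When $v^k$ is output, $|v^k-\pi_\Omega(x)|\le2^{-k}$. Hence $v^k\to\pi_\Omega(\bar y)$, and this point belongs to $\Omega^*$ by (a).

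(c) There are at most $J$ phases, and $|v-v^*|\le R+J+1$ in all of them. Let $C$ denote constants of the kind stated in the theorem. Up to level $k$, estimate (5.8) gives $\ln(1/\alpha)\le Ck$, and hence $T\le Ck$.

Until $v^k$ is output, there are thus $k$ short forecasts, at most $J$ restarts, at most $JCk$ rejections, and at most $3JCdk$ other cuts. Each iteration evaluates $F$ twice. This proves the first bound.

If $F$ is locally Lipschitz, then $\alpha\ge1/C$ throughout. By Lemma 4, each phase contains at most $C4^i$ cuts at level $i$. Summing over $i\le k$ proves the second bound.

(d) We change only the minimization of $\psi$ in Lemma 1. Apply the center of gravity method on $\Omega$, within its affine hull. After $N$ evaluations, its best point $y$ satisfies
$$\psi(y)-\min_\Omega\psi\le(1-e^{-1})^{N/d}\bigl(\max_\Omega\psi-\min_\Omega\psi\bigr)$$
[19, Theorem 2.1]. After each evaluation, make one step (5.3) from the best point, keeping the previous value of $t$, and test (5.1).

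The oscillation of $\psi$ on $\Omega$ and the Lipschitz constant of $\nabla\psi$ on $\Omega$ are bounded by $\Lambda=C'\rho/\alpha$, where $C'\ge1$. Thus $t\ge1/(2\Lambda)$, and $t$ is halved $O(\ln(2\Lambda))$ times in all. By (5.3) and the projection inequality, $|y^+-y|^2\le2t(\psi(y)-\min_\Omega\psi)$. By (5.4), $|\xi|\le3\Lambda|y^+-y|$. Hence (5.1) holds after $O(d\ln(\Lambda/\varepsilon))$ evaluations.

The number $A$ in Lemma 1 is bounded, so only a bounded number of values $\rho=\delta^{-i}$ is tried. Moreover, $\ln(1/\delta)\le Ck$. A forecast therefore costs $O(dk)$ evaluations, and by (c) there are $O(dk)$ forecasts. $\square$

On the class in Proposition 1, with $x^0=0$, the constant in (c) is absolute. The order $d\log(1/\varepsilon)$ is therefore optimal for deterministic methods as $\varepsilon\to0$. We do not claim that the bound in (d) is optimal.

The integral in (6.2) can be avoided by taking $x=\pi_K(x^0)$, which is a quadratic program. Each cut then moves $x$ by at least $\alpha\varepsilon/2$. By (6.7), at most $4j^2/(\alpha\varepsilon)^2$ cuts without restart occur in a phase up to the current level. Using this in place of Lemma 4, we retain (a), (b), and the bound $C4^k$ for locally Lipschitz $F$.

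## 7. FORECAST-TYPE GRADIENT METHOD

When all solutions satisfy (3.4), the cuts need not be stored. Fix $\theta\in(0,1]$, and start from $v=x^0\in\Omega$ and $k=j=\alpha=1$. At iteration $n=1,2,\dots$, compute a forecast from $v$ by Lemma 1, with
$$\varepsilon=2^{-k},\qquad\delta=(\alpha\varepsilon^2/n)^{1/\theta}.\tag{7.1}$$
Rejected and short forecasts are treated as in Section 6. After a long forecast, put
$$v\leftarrow\pi_\Omega\bigl(v-\alpha(F(u)+\nabla g^\top(u)p+\nu)\bigr).\tag{7.2}$$
If now $|v-x^0|>j$, restart: increase $j$ by one, and set $v=x^0$ and $\alpha=1$.

Like the process in [1], this one stores a fixed number of vectors and projects only onto $\Omega$ and the positive orthant.

**Theorem 2.** *Under the assumptions of Section 2, if a Minty point exists, then statement* (a) *of Theorem 1 holds for method* (7.1), (7.2). *Suppose further that every solution satisfies* (3.4) *on all balls with the exponent $\theta$ used in* (7.1). *Then $v^k$ converges to some $\bar v\in\Omega^*$, and the distance from the current point $v$ to $\bar v$ is eventually nonincreasing.*

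*Proof.* Let $v^*$ be a Minty point and $R=|x^0-v^*|$. Suppose that a level with accuracy $\varepsilon$ is never completed. Fix $s$. Since $\delta\le1/n$, the compactness argument of Theorem 1(a) and (5.7) give the following: for all large $n$, a step (7.2) with $|v-v^*|\le s$ and $\alpha\ge a(s,\varepsilon)$ lowers $|v-v^*|^2$ by at least $a(s,\varepsilon)^2\varepsilon^2/2$.

If there is a last phase $j$, take $s=R+j$. By (5.8), this phase has finitely many rejections. The squared distance then falls by a fixed amount infinitely often, which is impossible.

If there are infinitely many restarts, take $s=R$. In a sufficiently late phase with $j\ge2R$, the point $v$ stays in $B(v^*,R)\subset B(x^0,j)$. That phase never ends, a contradiction. So all levels are completed, and Lemma 2 and Property 1 give (a).

Now assume (3.4) for every solution, and let $v^*$ be any one of them. On a fixed ball with constant $c$, relation (7.1) gives
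$$\langle F(u),v^*-u\rangle\le c\alpha\varepsilon^2/n\le\alpha\varepsilon^2/8\qquad\text{for }n\ge8c,\tag{7.3}$$
at every level. As above, a sufficiently late phase stays in $B(v^*,R)$ and never ends. So the restarts are finite in number, and all points $v$ and $u$ are bounded.

Let $\bar v\in\Omega^*$ be a limit point of $v^k$. Apply (7.3) to $\bar v$, on a ball containing all the points $u$. By (5.7), $|v-\bar v|$ is eventually nonincreasing. It tends to zero along a subsequence, because $|v^k-v|\le2^{-k}$ at the moment of output. Hence $v\to\bar v$ and $v^k\to\bar v$. $\square$

By Property 2, the choice $\theta=1$ covers the problems treated in [1], with no bound on the multipliers and no Lipschitz condition on $F$. The choice $\theta=1/2$ covers example (4.1).

## 8. ECONOMIC INTERPRETATION

Regard $g_i(v)$ as the excess demand for resource $i$ under the plan $v$, and $p_i$ as the charge per unit of excess. A problem without multipliers is an economy in which no finite charges support the equilibrium plan.

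Suppose that the plans $v^k$ produced by either method are bounded. Inequality (2.3) gives
$$\langle p^k,g(v^k)\rangle-\langle p^k,g(w)\rangle\le(|F(v^k)|+1)\,|v^k-w|\qquad\forall w\in D,$$
and both terms on the left are nonnegative. If some plan $w\in\Omega$ leaves a surplus of every resource, this inequality bounds $p^k$. The boundedness assumed in [1] then becomes a conclusion.

Without such a plan, the charges may grow indefinitely, as they do in example (4.1). Taking $w=\pi_D(v^k)$ shows that the total payment $\langle p^k,g(v^k)\rangle$ nevertheless tends to zero. Thus the charges bring the plans toward equilibrium even when they have no limit themselves.
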